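\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}

\title{A Dimension-Free Constant-Factor Approximation for\\ A Linear-Gaussian Dual Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dual control of a static linear regression model with a Gaussian prior, Gaussian noise, and unconstrained inputs. The regret at each stage is a positive definite quadratic form in the difference between the input and an affine function of the unknown parameter. For a single output, we construct a policy whose expected regret is at most $28$ times that of the optimal dual controller. The bound has no additive term. It holds for every dimension, Gaussian prior, and noise level, and the same policy attains it for all horizons and all discount factors. The policy solves one semidefinite program each time the elapsed time doubles. For $p$ outputs that depend affinely on the input, the factor is $20+8p^2$. The proof also determines the optimal regret, up to constants that depend only on $p$, from the spectrum of a prior covariance and a convex experiment design problem. Finally, we show that the optimal finite-horizon regret is NP-hard to compute even for one output, and that with an unrestricted number of outputs it is NP-hard to approximate within any constant factor.
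\end{abstract}

\section{Introduction}
\label{sec:intro}

In dual control, one input must both serve the control objective and generate the data from which the system is learned~\cite{Fel60}. These two uses already conflict in the regression model
\begin{equation}
\label{eq:io}
y_k=u_k'\theta+e_k,
\end{equation}
where $\theta\in\Re^n$ has a Gaussian prior, $e_k$ is Gaussian noise, and prime denotes transposition. Suppose that a controller who knew $\theta$ would apply the input $z=K\theta+b$, and that applying $u$ instead incurs the regret $(u-z)'R(u-z)$. This is the problem that motivates the work of Wang, Li, and Hjalmarsson~\cite{WLH26}. For a countable-innovation surrogate, they prove the convergence of the standard dynamic programming (DP) algorithms. These algorithms operate on functions of the posterior mean and covariance, that is, of $n+n(n+1)/2$ variables, so a grid implementation is possible only for very small $n$. We ask how close to optimal a policy can be if it must remain computable for large $n$. For unconstrained inputs, we show that semidefinite programming comes within a factor of $28$ of the optimal regret of the original Gaussian problem, on every instance.

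Bayesian control of a regression was studied by Prescott~\cite{Pre72} and by Kiefer and Nyarko~\cite{KN89}. The method closest to ours is that of Lobo and Boyd~\cite{LB99}, who use a semidefinite relaxation to choose inputs that improve the future posterior covariance. Related ideas appear in application-oriented and batchwise experiment design~\cite{Hja09,FBV15} and in the approximate regret model of~\cite{WPCH24}. These works do not bound the loss relative to the optimal dual controller. Exact results are available for certain scalar problems~\cite{Gra26,WJH26}. For dynamic systems with bilinear observations, certainty equivalence can be far from optimal~\cite{MZ26}.

A second line of work bounds the growth of regret with the horizon and the dimension. Such bounds are matched by lower bounds for long horizons~\cite{SF20}, or up to logarithmic factors for a broad class of priors~\cite{ZDV26}. They do not bound the ratio to the optimum on every instance. Ratio guarantees are known in some other settings. For bandits with independent arms, Thompson sampling makes at most twice the optimal expected number of mistakes~\cite{GM14,SV26}, and bounded cost ratios have been obtained for scalar systems with unknown drift~\cite{CEFRW21}. We are not aware of an earlier dimension-free ratio guarantee for a dual control problem such as~\eqref{eq:io}.

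There are two obstacles. The first is that an optimal policy adapts after every observation, and it learns at no cost whenever its input is close to the unknown vector $z$. A policy that plans its experiments in advance cannot predict this free information. We handle this by planning over epochs of doubling length and comparing each plan with a scaled copy of the realized inputs of an arbitrary competing policy. The error caused by not knowing $z$ can then be absorbed by the terminal penalty of the preceding epoch.

The second obstacle is the dimension. The solution of a convex design problem may excite all $n$ directions, whereas $\ell$ inputs excite at most $\ell$ of them. Spending $n$ stages on each design would put a factor of $n$ in the bound. We show that $\ell$ inputs can reproduce the accuracy of the convex design exactly for the $\ell-1$ most uncertain components of $z$. The uncertainty left in the other components is no more than what every policy still faces after $\ell-1$ observations.

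Our contributions are the following. All of them concern a constant parameter, a Gaussian prior, unconstrained inputs, and the quadratic regret described above.
\begin{itemize}
\item We give one policy that is within a factor of $28$ of optimal for the model~\eqref{eq:io}, at every horizon and every discount factor. For $p$ outputs that are affine in the input, the factor is $20+8p^2$; see Prop.~\ref{prop:main}(a),(b).
\item We determine the optimal regret up to constants that depend only on $p$. It is comparable to the sum of a spectral term and the expected value of a deterministic convex program; see Prop.~\ref{prop:main}(c).
\item We show that the optimal finite-horizon regret for the model~\eqref{eq:io} has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. When $p$ is unrestricted, the optimal regret is NP-hard to approximate within any constant factor; see Props.~\ref{prop:hard1} and~\ref{prop:hard2}.
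\end{itemize}

Section~\ref{sec:formulation} states the problem. Section~\ref{sec:design} introduces convex designs, shows how to realize them, and derives two lower bounds. Section~\ref{sec:policy} defines the policy and proves the main result. Section~\ref{sec:complexity} treats computational complexity, with proofs in the appendices. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Problem Formulation}
\label{sec:formulation}

We work with a vector version of the model~\eqref{eq:io}, since it requires no additional argument and shows which dimension matters. We write $S_+^n$ for the set of $n$ by $n$ positive semidefinite matrices, $\preceq$ for the associated order, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Observation Model and Belief State}

The inputs are $u_k\in\Re^d$, and the outputs are
\begin{equation}
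\label{eq:model}
y_k=C(u_k)\theta+e_k\in\Re^p,\qquad k=0,1,\dots,
\end{equation}
where $C$ is a known affine function from $\Re^d$ to the $p$ by $n$ matrices. The parameter $\theta$ is Gaussian with mean $m_0$ and covariance $P_0\in S_+^n$. The vectors $e_k$ are Gaussian with zero mean and a common positive definite covariance, and they are independent of each other and of $\theta$. The model~\eqref{eq:io} is the case $p=1$, $d=n$, $C(u)=u'$.

A policy $\pi$ selects $u_k$ as a measurable function of $I_k=(u_0,y_0,\dots,u_{k-1},y_{k-1})$, possibly with independent randomization. Under any policy, the distribution of $\theta$ given $I_k$ is Gaussian. Its mean and covariance form the belief state $x_k=(m_k,P_k)$.

\subsection{Regret and Normalization}
\label{sec:regret}

Let $z=K\theta+b\in\Re^d$, and let $R$ be positive definite. The $N$-stage regret and the discounted regret of a policy $\pi$ are
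$$
\cR_N^\pi=E\Big\{\sum_{k=0}^{N-1}(u_k-z)'R(u_k-z)\Big\},\qquad
J_\pi=E\Big\{\sum_{k=0}^{\infty}\alpha^k(u_k-z)'R(u_k-z)\Big\},
$$
where $\alpha\in(0,1)$. Their infima over all policies are denoted by $\cR_N^*$ and $J^*$. The cost in \cite[Appendix~A.2]{WLH26} contains a further nonnegative term that depends only on $\theta$. It adds the same amount to the cost of every policy, so a ratio guarantee for the regret implies the same guarantee for that cost.

We may replace $u$ by $R^{1/2}u$, write $\theta=m_0+P_0^{1/2}\xi$ with $\xi$ standard Gaussian, subtract the known term $C(u_k)m_0$ from the output, and whiten the noise. These operations preserve the form~\eqref{eq:model}, the number of outputs, and the regret. From here to the end of Section~\ref{sec:policy}, we therefore assume that $R=I$, that the noise covariance is $I$, and that $P_0$ is positive definite. We also exclude the trivial case $K=0$, in which $z$ is known.

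For $u\in\Re^d$, let $\bar u=(1,u')'\in\Re^{d+1}$. Since $C$ is affine, its $a$th row is $(B_a\bar u)'$ for some $n$ by $(d+1)$ matrix $B_a$. Define
$$
\cI(Z)=\sum_{a=1}^pB_aZB_a',\qquad F(\Lambda)=\tr(K\Lambda^{-1}K').
$$
The posterior precision $\Lambda_k=P_k^{-1}$ satisfies
\begin{equation}
\label{eq:precision}
\Lambda_{k+1}=\Lambda_k+\cI(\bar u_k\bar u_k').
\end{equation}
With $\nu(x)=Km+b$ denoting the certainty equivalent input, we have
\begin{equation}
\label{eq:stage}
E\big\{\|u-z\|^2\mid I_k\big\}=\|u-\nu(x_k)\|^2+F(\Lambda_k),\qquad \forall u\in\Re^d.
\end{equation}
The function $F$ is nonincreasing in the order $\preceq$, and $F(\mu\Lambda)=F(\Lambda)/\mu$ for $\mu>0$.

Finally, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $KP_0K'$, the prior covariance of $z$. Let $v_1,\dots,v_d$ be corresponding orthonormal eigenvectors, and set
$$
\tau(r)=\sum_{j>r}\lambda_j,\qquad r=0,1,\dots.
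$$
In particular, $\tau(0)=F(\Lambda_0)$.

\section{Convex Designs, Rank Reduction, and Lower Bounds}
\label{sec:design}

Both the information and the regret generated by a list of inputs are linear in the matrix $\sum_k\bar u_k\bar u_k'$. As is customary in experiment design, and as in~\cite{LB99}, we take this matrix as the decision variable and drop the constraint on its rank.

\subsection{Convex Designs}

A \emph{design} is a matrix $Z\in S_+^{d+1}$. Its \emph{length} $|Z|$ is its upper left entry. For $w\in\Re^d$, define
$$
q(Z,w)=\tr(A_wZA_w'),\qquad A_w=\begin{bmatrix}-w& I\end{bmatrix}.
$$
This function is linear and nondecreasing in $Z$. A list of $\ell$ inputs gives the design $Z=\sum_k\bar u_k\bar u_k'$, for which $|Z|=\ell$ and $q(Z,w)=\sum_k\|u_k-w\|^2$.

We have $\sqrt{q(Z,w)}=\|A_wZ^{1/2}\|_F$ and $\|(A_w-A_z)Z^{1/2}\|_F=\sqrt{|Z|}\,\|z-w\|$. The triangle inequality and the bound $(s+t)^2\le 3s^2+\frac32t^2$ therefore give
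\begin{equation}
\label{eq:triangle}
q(Z,w)\le 3\,q(Z,z)+\tfrac32|Z|\,\|z-w\|^2.
\end{equation}

\subsection{Realization of a Design by Few Inputs}

The next proposition converts a design of length $\ell$ into exactly $\ell$ inputs, however large $d$ and $n$ are. It is in the spirit of the classical bounds on the number of support points needed to estimate a few linear functionals~\cite{Elf52,Cha84}.

\begin{proposition}[Rank Reduction]
\label{prop:rank}
Let $\Lambda\succeq\Lambda_0$, let $Z$ be a design whose length $\ell$ is a positive integer, and let $r=\lfloor(\ell-1)/p\rfloor$. There exist $\ell$ inputs whose design $\hat Z$ satisfies $\hat Z\preceq Z$ and
\begin{equation}
\label{eq:rank}
F\big(\Lambda+\cI(\hat Z)\big)\le F\big(\Lambda+\cI(Z)\big)+\tau(r).
\end{equation}
\end{proposition}

\begin{proof}
For $j\le\min\{r,d\}$, let $\xi_j=\big(\Lambda+\cI(Z)\big)^{-1}K'v_j$. Write $Z=YY'$, where $Y$ has at least $\ell$ columns, and let $\iota=(1,0,\dots,0)'\in\Re^{d+1}$. Consider the vectors
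$$
Y'\iota,\qquad Y'B_a'\xi_j,\quad a\le p,\ \ j\le\min\{r,d\}.
$$
There are at most $1+pr\le\ell$ of them, so they lie in the range of a matrix $W$ with $\ell$ orthonormal columns. Then $\|W'Y'\iota\|^2=\|Y'\iota\|^2=\ell$. After multiplying $W$ on the right by an orthogonal matrix, we may assume that $W'Y'\iota=(1,\dots,1)'$. Each of the $\ell$ columns of $YW$ now has the form $\bar u$, and these columns define the inputs. Their design is
$$
\hat Z=YWW'Y'\preceq Z.
$$

The projection $WW'$ fixes $Y'B_a'\xi_j$, so $\hat ZB_a'\xi_j=ZB_a'\xi_j$ for all $a$. It follows that $\cI(\hat Z)\xi_j=\cI(Z)\xi_j$, and hence
$$
\big(\Lambda+\cI(\hat Z)\big)^{-1}K'v_j=\xi_j,\qquad j\le\min\{r,d\}.
$$
In the expansion
$$
F\big(\Lambda+\cI(\hat Z)\big)=\sum_{j=1}^dv_j'K\big(\Lambda+\cI(\hat Z)\big)^{-1}K'v_j,
$$
the terms with $j\le r$ are thus the same as for $Z$, and their sum is at most $F\big(\Lambda+\cI(Z)\big)$. Each remaining term is at most $v_j'KP_0K'v_j=\lambda_j$.
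\end{proof}

\subsection{Two Lower Bounds on the Optimal Regret}

A policy is limited both by the number of its observations and by their cost. The first limitation is measured by
$$
L_N=\sum_{k=0}^{N-1}\tau(pk)=\sum_{j=1}^d\lambda_j\min\big\{N,\lceil j/p\rceil\big\}.
$$
The second is measured by the value of the deterministic convex program
\begin{equation}
\label{eq:D}
D_N(z)=\inf\ \sum_{k=0}^{N-1}\Big[q(Z_k,z)+F\Big(\Lambda_0+\sum_{t<k}\cI(Z_t)\Big)\Big],
\end{equation}
where the infimum is over designs $Z_0,\dots,Z_{N-1}$ of length one. This is the problem of a planner who knows $z$ but is still charged for the posterior variance. As an infimum of continuous functions of $z$, the function $D_N$ is measurable.

\begin{proposition}[Lower Bounds]
\label{prop:lower}
For every policy $\pi$ and every $N\ge1$,
$$
L_N\le E\Big\{\sum_{k=0}^{N-1}F(\Lambda_k)\Big\}\le\cR_N^\pi,\qquad E\{D_N(z)\}\le2\,\cR_N^\pi.
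$$
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:precision}, the matrix $P_0-P_k=P_0(\Lambda_k-\Lambda_0)P_k$ has rank at most $pk$. By Weyl's inequalities, the $j$th largest eigenvalue of $KP_kK'$ is at least $\lambda_{j+pk}$ whenever $j+pk\le d$. Thus $F(\Lambda_k)\ge\tau(pk)$, which proves the first inequality. The second follows from Eq.~\eqref{eq:stage}. For the last, substitute $Z_k=\bar u_k\bar u_k'$ in Eq.~\eqref{eq:D} on each sample path, take expectations, and use the second inequality.
\end{proof}

\section{A Constant-Factor Optimal Policy}
\label{sec:policy}

We now define the policy and show that its regret is bounded by a fixed combination of the two lower bounds.

\subsection{The Policy}

Time is divided into epochs of doubling length, a standard device in regret minimization; see, e.g.,~\cite{SF20}. Epoch $i=0,1,\dots$ has length $\ell_i=2^{i+1}$ and begins at stage $N_i=2^{i+1}-2$. At that stage, the policy $\hat\pi$ sets $\nu_i=\nu(x_{N_i})$ and proceeds as follows.
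\begin{enumerate}
\item It finds a design $Z$ of length $\ell_i$ that minimizes
\begin{equation}
\label{eq:epoch}
q(Z,\nu_i)+4\ell_i\,F\big(\Lambda_{N_i}+\cI(Z)\big)
\end{equation}
to within the tolerance $\epsilon_i=2^{-i-4}F(\Lambda_0)$.
\item It converts $Z$ into $\ell_i$ inputs by Prop.~\ref{prop:rank}, with $\Lambda=\Lambda_{N_i}$.
\item It applies these inputs in order of increasing distance from $\nu_i$.
\end{enumerate}
Any measurable rule may be used for the choices left open. Such rules exist: in Step~1, one can take the first acceptable element of a fixed countable dense set of designs of length $\ell_i$, and Step~2 consists of standard matrix factorizations.

By Schur complements, Step~1 is the semidefinite program
$$
\text{minimize}\quad q(Z,\nu_i)+4\ell_i\tr(X)\quad\text{subject to}\quad Z\succeq0,\ \ |Z|=\ell_i,\ \ 
\begin{bmatrix}X&K\\K'&\Lambda_{N_i}+\cI(Z)\end{bmatrix}\succeq0 .
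$$
Its matrix inequalities have orders $d+1$ and $n+d$ in every epoch. At most $\log_2(N+1)$ such programs are solved during the first $N$ stages. The policy uses neither the horizon nor the discount factor.

\subsection{Performance Guarantee}

The following proposition is our main result. For the model~\eqref{eq:io}, the factor $20+8p^2$ equals $28$.

\begin{proposition}[Constant-Factor Optimality]
\label{prop:main}
For every instance of the problem of Section~\ref{sec:formulation}, the following hold.
\begin{itemize}
\item[(a)] For every $N\ge1$,
$$
\cR_N^{\hat\pi}\le20\,\cR_N^*+2\sum_{j=1}^d\lambda_j\min\{N,4pj\}\le(20+8p^2)\,\cR_N^*.
$$
\item[(b)] For every $\alpha\in(0,1)$, with $\bar J=(1-\alpha)\sum_{N\ge1}\alpha^{N-1}\cR_N^*$,
$$
\bar J\le J^*\le J_{\hat\pi}\le(20+8p^2)\,\bar J\le(20+8p^2)\,J^*.
$$
\item[(c)] For every $N\ge1$,
$$
\max\Big\{L_N,\ \tfrac12E\{D_N(z)\}\Big\}\le\cR_N^*\le8p^2L_N+15\,E\{D_N(z)\}.
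$$
\end{itemize}
\end{proposition}

We first explain the argument. Take the first $s$ inputs of a competing policy and multiply their design by a factor of order $\ell_i/s$. This gives a candidate in the problem~\eqref{eq:epoch}. The candidate depends on $\theta$ and on data that $\hat\pi$ has not seen, but this does no harm, because the minimum in~\eqref{eq:epoch} is over all designs. The obvious choice $s\approx\ell_i$ would charge the competitor's probing cost once per epoch, and would lose a factor of $\log N$. We instead move backward from the horizon, shrinking $s$ by the factor $2/3$ each time the epoch length is halved. The charges then form a geometric series.

To state this precisely, let $V_i$ be the value of the objective~\eqref{eq:epoch} at the design chosen in epoch $i$, and define
$$
S_H=\sum_{i=0}^{H-1}\big(V_i-\ell_i\|z-\nu_i\|^2\big),\qquad H=0,1,\dots.
$$
The candidate $Z=\ell_i\bar\nu_i\bar\nu_i'$ shows that $0\le V_i\le4\ell_iF(\Lambda_0)+\epsilon_i$, so $S_H$ is integrable.

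\begin{lemma}[Comparison in Hindsight]
\label{lem:hindsight}
Fix a sample path of $\hat\pi$. Let $Z_0,Z_1,\dots$ be any designs of length one, and set
$$
\Gamma=\sum_{k=0}^\infty q(Z_k,z),\qquad f_k=F\Big(\Lambda_0+\sum_{t<k}\cI(Z_t)\Big).
$$
Then
\begin{equation}
\label{eq:hindsight}
S_H\le5\,\Gamma+15\sum_{k<N_H}f_k,\qquad H=0,1,\dots.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $H\ge1$ and $\Gamma<\infty$. Fix an epoch $i$ and a real number $s\ge2\ell_i/3$. Let $\mu=2\ell_i/(3s)\le1$, and define
$$
Z=\mu\sum_{t<\lfloor s\rfloor}Z_t+\big(\ell_i-\mu\lfloor s\rfloor\big)\,\bar\nu_i\bar\nu_i'.
$$
Since $\mu\lfloor s\rfloor\le2\ell_i/3$, this is a design of length $\ell_i$. Its last term contributes nothing to $q(Z,\nu_i)$, so Eq.~\eqref{eq:triangle} gives
$$
q(Z,\nu_i)\le3\mu\Gamma+\tfrac32\mu s\|z-\nu_i\|^2=\frac{2\ell_i}{s}\Gamma+\ell_i\|z-\nu_i\|^2.
$$
Moreover, $\Lambda_{N_i}\succeq\Lambda_0\succeq\mu\Lambda_0$, so
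$$
\Lambda_{N_i}+\cI(Z)\succeq\mu\Big(\Lambda_0+\sum_{t<\lfloor s\rfloor}\cI(Z_t)\Big).
$$
Hence the second term of~\eqref{eq:epoch} is at most $4\ell_if_{\lfloor s\rfloor}/\mu=6sf_{\lfloor s\rfloor}$. We conclude that
\begin{equation}
\label{eq:one_epoch}
V_i-\ell_i\|z-\nu_i\|^2\le\epsilon_i+\frac{2\ell_i}{s}\Gamma+6sf_{\lfloor s\rfloor},\qquad\forall s\ge2\ell_i/3.
\end{equation}

Let $s_i=N_H(2/3)^{H-1-i}$ for $i=0,\dots,H-1$. Since $N_H\ge\ell_{H-1}$, we have $s_i\ge\ell_i$. Thus Eq.~\eqref{eq:one_epoch} holds on $[2s_i/3,s_i]$. Averaging it over this interval with the probability density $1/(s\ln\frac32)$ yields
$$
V_i-\ell_i\|z-\nu_i\|^2\le\epsilon_i+\frac1{\ln\frac32}\bigg(\frac{\ell_i}{s_i}\Gamma+6\int_{2s_i/3}^{s_i}f_{\lfloor s\rfloor}\,ds\bigg).
$$
The intervals have disjoint interiors and lie in $[0,N_H]$, so the integrals sum to at most $\sum_{k<N_H}f_k$. Also, $\sum_i\epsilon_i\le f_0/8$, and
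$$
\sum_{i=0}^{H-1}\frac{\ell_i}{s_i}=\frac{2^H}{2^{H+1}-2}\sum_{j=0}^{H-1}\Big(\frac34\Big)^j=2\cdot\frac{1-(3/4)^H}{1-(1/2)^H}\le2.
$$
Summing over $i$ proves the lemma, since $2/\ln\frac32<5$ and $6/\ln\frac32+\frac18<15$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
Let
$$
\beta(N)=2\sum_{j=1}^d\lambda_j\min\{N,4pj\}.
$$
Since $4pj\le4p^2\lceil j/p\rceil$, we have
\begin{equation}
\label{eq:beta}
\beta(N)\le8p^2L_N.
\end{equation}

We first bound the regret at the ends of epochs. Let $F_i=F(\Lambda_{N_i})$, and let $Q_i$ be the sum of $\|u_k-\nu_i\|^2$ over the stages of epoch $i$. All inputs of that epoch are determined by $I_{N_i}$. By Eq.~\eqref{eq:stage}, for each stage $k$ of the epoch,
\begin{equation}
\label{eq:in_epoch}
E\{\|u_k-z\|^2\}=E\{\|u_k-\nu_i\|^2+F_i\},\qquad E\{\|z-\nu_i\|^2\}=E\{F_i\}.
\end{equation}

Set $\tau_i=\tau\big(\lfloor(2^i-1)/p\rfloor\big)$. The rank reduction in epoch $i$ does not increase $q(\cdot,\nu_i)$, and it increases $F$ by at most $\tau_{i+1}$. Since $4\ell_i=2\ell_{i+1}$, we obtain
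$$
Q_i+2\ell_{i+1}F_{i+1}\le V_i+2\ell_{i+1}\tau_{i+1},\qquad Q_i\le V_i.
$$
For $H\ge1$, add the first inequality for $i=0,\dots,H-2$, the second for $i=H-1$, and the identity $2\ell_0F_0=2\ell_0\tau_0$. This gives
\begin{equation}
\label{eq:sum}
\sum_{i<H}(Q_i+2\ell_iF_i)\le\sum_{i<H}V_i+2\sum_{i<H}\ell_i\tau_i.
\end{equation}
The eigenvalue $\lambda_j$ occurs in $\tau_i$ if and only if $2^i\le pj$, that is, $\ell_i\le2pj$. The lengths of the epochs $i<H$ with this property sum to at most $\min\{N_H,4pj\}$. Therefore the last term of Eq.~\eqref{eq:sum} is at most $\beta(N_H)$. We subtract $\sum_{i<H}\ell_i\|z-\nu_i\|^2$ from both sides, take expectations, and use Eq.~\eqref{eq:in_epoch}, to obtain
\begin{equation}
\label{eq:nodes}
\cR_{N_H}^{\hat\pi}=E\Big\{\sum_{i<H}(Q_i+\ell_iF_i)\Big\}\le E\{S_H\}+\beta(N_H).
\end{equation}
This also holds for $H=0$, where all terms vanish.

Next consider an arbitrary horizon $N=(1-\omega)N_H+\omega N_{H+1}$, with $\omega\in[0,1]$, and let $S=(1-\omega)S_H+\omega S_{H+1}$. By Step~3 of the policy and Eq.~\eqref{eq:in_epoch}, the expected stage regret is nondecreasing within an epoch. Hence
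$$
\cR_N^{\hat\pi}\le(1-\omega)\cR_{N_H}^{\hat\pi}+\omega\cR_{N_{H+1}}^{\hat\pi}.
$$
Since $\beta$ is concave, Eq.~\eqref{eq:nodes} implies
\begin{equation}
\label{eq:allN}
\cR_N^{\hat\pi}\le E\{S\}+\beta(N).
\end{equation}
Given designs $Z_0,\dots,Z_{N-1}$ of length one, extend them by $Z_k=\bar z\bar z'$ for $k\ge N$. The added designs contribute nothing to $\Gamma$. The sequence $\{f_k\}$ is nonincreasing, so its partial sums are concave in the number of terms. Lemma~\ref{lem:hindsight}, applied with $H$ and $H+1$, therefore shows that on every sample path,
\begin{equation}
\label{eq:S}
S\le5\sum_{k<N}q(Z_k,z)+15\sum_{k<N}f_k.
\end{equation}

(a) Let $\pi$ be any policy. Run it with the same $\theta$ as $\hat\pi$ and with an independent copy of the noise, and denote its inputs by $u_k^\pi$. Substitute $Z_k=\bar u_k^\pi(\bar u_k^\pi)'$ in Eq.~\eqref{eq:S}. The first sum has expectation $\cR_N^\pi$. By Prop.~\ref{prop:lower}, the second has expectation at most $\cR_N^\pi$. Thus $E\{S\}\le20\,\cR_N^\pi$. Taking the infimum over $\pi$ and using Eq.~\eqref{eq:allN} proves the first inequality. The second follows from Eq.~\eqref{eq:beta} and $L_N\le\cR_N^*$.

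(b) The stage regrets are nonnegative, so for every policy $\pi$ we may interchange sums to obtain
$$
J_\pi=(1-\alpha)\sum_{N\ge1}\alpha^{N-1}\cR_N^\pi.
$$
This gives $\bar J\le J^*$. With $\pi=\hat\pi$ and part~(a), it also gives $J_{\hat\pi}\le(20+8p^2)\bar J$.

(c) The lower bound is Prop.~\ref{prop:lower}. Taking the infimum over the designs in Eq.~\eqref{eq:S} gives $S\le15D_N(z)$ on every sample path. The upper bound now follows from Eqs.~\eqref{eq:beta} and~\eqref{eq:allN}.
\end{proof}

The proof also covers some nonlinear laws $z=\upsilon(\theta)$. Suppose that for some $\kappa\ge1$ and all $\theta,\tilde\theta$,
$$
\kappa^{-1}\|K(\theta-\tilde\theta)\|^2\le\|\upsilon(\theta)-\upsilon(\tilde\theta)\|^2\le\|K(\theta-\tilde\theta)\|^2,
$$
and run $\hat\pi$ with $\nu(x)=E\{\upsilon(\theta)\mid x\}$. Applying this condition to two independent posterior samples shows that the total posterior variance of $z$ lies between $F(\Lambda_k)/\kappa$ and $F(\Lambda_k)$. The equalities in Eqs.~\eqref{eq:in_epoch} and~\eqref{eq:nodes} become inequalities in the required direction, and a competing policy satisfies $L_N\le E\{\sum_{k<N}F(\Lambda_k)\}\le\kappa\cR_N^\pi$. Hence $\hat\pi$ is within the factor $\kappa(20+8p^2)$ of optimal for both criteria.

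\section{Computational Complexity}
\label{sec:complexity}

This section gives two limits on what can be computed. Instances are described by rational data, and the horizon $N$ is written in unary.

\subsection{Exact Solution with One Output}

Partially observed control is intractable in general~\cite{PT87}. The model~\eqref{eq:io}, however, has no dynamics, no constraints, and no discrete decisions, so one might hope to solve it exactly. The next result rules this out for the finite-horizon problem, unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}[Hardness with One Output]
\label{prop:hard1}
Consider the model~\eqref{eq:io} with unit noise variance and $m_0=b=0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\cR_N^*$ within the factor $1+\epsilon$, for all $P_0,R,K,N$ and $\epsilon>0$, in time polynomial in the size of the instance and in $1/\epsilon$.
\end{proposition}

The proof, in Appendix~\ref{app:hard1}, is a reduction from the maximum cut problem. Each vertex is represented by two parameters of nearly equal prior variance. The controller measures them at consecutive stages, and their order plays the role of the side of the cut. The matrix $R$ couples these choices along the edges.

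\subsection{Approximation with Many Outputs}

The constants in Prop.~\ref{prop:main} do not depend on the number of inputs or parameters, but they do depend on the number of outputs. For efficient estimates of the optimal regret, some such dependence is unavoidable unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}[Inapproximability with Many Outputs]
\label{prop:hard2}
Consider the model~\eqref{eq:model} with $p$ as part of the instance. For every constant $c\ge1$, it is NP-hard to approximate $\cR_N^*$ within the factor $c$. The same holds for $J^*$ when $\alpha$ is part of the instance.
\end{proposition}

The proof is in Appendix~\ref{app:hard2}. It adapts the set cover reductions for sparse solutions of linear equations~\cite{ABSS97,AK98}. The parameter of interest is masked by nuisance parameters, which cancel only after the controller has made as many experiments as there are sets in a cover.

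\section{Examples}
\label{sec:examples}

The following examples illustrate Prop.~\ref{prop:main}(c). They also show that three familiar policies have no constant-factor guarantee.

\begin{example}
\label{eg:scalar}
\normalfont
Take the model~\eqref{eq:io} with $n=1$, unit noise variance, $R=1$, $z=\theta$, and $x_0=(0,1)$. Up to a term that no policy can influence, this is the Gaussian version of the numerical example in~\cite{WLH26}. Here $L_N=1$. A design of length one is a mean and a second moment, and for a given second moment, $q(Z,z)$ is minimized by a single input. Thus
$$
D_N(z)=\min_{u_0,\dots,u_{N-1}}\ \sum_{k<N}\bigg[(u_k-z)^2+\frac1{1+\sum_{t<k}u_t^2}\bigg].
$$

Suppose that $|z|\le N^{-1/4}$. Either $\sum_k(u_k-z)^2\ge\sqrt N$, or $\sum_ku_k^2\le4\sqrt N$. In both cases the objective is at least $\sqrt N/5$. For an upper bound, let $u_0$ have the sign of $z$ and magnitude $|z|+a$, and let $u_k=z$ for $k\ge1$. The objective is then at most $1+a^2+\sum_{k=1}^N(a^2+kz^2)^{-1}$. With $a=\min\{N^{1/4},1/|z|\}$, we obtain
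$$
D_N(z)\le\begin{cases}1+2\sqrt N&\text{if }|z|\le N^{-1/4},\\[2pt]
1+z^{-2}\big(1+\ln(1+Nz^4)\big)&\text{otherwise.}\end{cases}
$$
Integrating these bounds over $z$ shows that $E\{D_N(z)\}$ is of order $N^{1/4}$. By Prop.~\ref{prop:main}, $\cR_N^*$ is of order $N^{1/4}$, $J^*$ is of order $(1-\alpha)^{-1/4}$, and $\hat\pi$ attains both orders.

Certainty equivalence applies $u_k=0$ forever and has regret $N$. Consider also a controller that, at each stage, freezes the posterior mean and optimizes all remaining inputs together with the resulting variances. At stage $0$ it solves the problem $D_N(0)$, which for $N\ge3$ gives $u_0^2=\sqrt{N-1}-1$. Its regret is thus at least of order $N^{1/2}$, even if it replans at every later stage. It pays for information that later inputs would most likely have provided at no cost.
\end{example}

\begin{example}
\normalfont
Take the model~\eqref{eq:io} with $n=2$, unit noise variance, $R=I$, $m_0=0$, $P_0=\diag(1,0)$, and $z=(0,\theta_1)'$. Thompson sampling applies only inputs whose first component is zero. It never learns, and its regret is $2N$. The input $u_0=(N^{1/4},0)'$, followed by certainty equivalence, has regret $2\sqrt N$.
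\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

For the single-output linear-Gaussian dual control problem with unconstrained inputs and quadratic regret, the optimal finite-horizon regret is NP-hard to compute, yet repeated convex experiment design is within a factor of $28$ of optimal. The policy revises its plan only logarithmically often. Thus, in this model, feedback after every observation and a full solution of Bellman's equation are together worth at most a constant factor.

Prop.~\ref{prop:main}(c) also bears on deterministic regret models such as the one in~\cite{WPCH24}, in which estimation error is replaced by inverse information evaluated at the true parameter. The program~\eqref{eq:D} is a model of this type. After it is averaged over the prior and supplemented by the term $L_N$, it is correct up to constants that depend only on $p$, at every horizon.

Several questions remain. We do not expect the constant $28$ to be sharp, and we do not know the best dependence on $p$. Prop.~\ref{prop:hard1} is proved only for the finite-horizon criterion. Our guarantee does not cover input constraints, time-varying parameters, output-tracking costs as in~\cite{Pre72,LB99}, or the arbitrary belief-state penalties allowed in~\cite{WLH26}. For input constraints, a first step would be to replace Prop.~\ref{prop:rank}, which forms linear combinations of inputs freely.

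\appendix

\section{Proof of Prop.~\ref{prop:hard1}}
\label{app:hard1}

Computing the maximum size $\operatorname{cut}^*$ of a cut in an unweighted simple graph is NP-hard~\cite{GJS76}. Let the graph have vertices $1,\dots,v$ and edge set $\mathcal E$. In this appendix, $O(\cdot)$ hides only absolute constants.

\subsection{A Deterministic Subproblem}

Let $M$ and $\Sigma_0$ be $h$ by $h$ matrices with $0\prec M\preceq I\preceq\Sigma_0$, and let $N>h$. Take $n=2h$ and
$$
P_0=\begin{bmatrix}\Sigma_0&0\\0&0\end{bmatrix},\qquad
K=\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad
R=\begin{bmatrix}M&0\\0&I\end{bmatrix}.
$$
The second half of the input does not affect the output, so it is best set to the posterior mean of the first half of $\theta$. If $w_k$ denotes the first half of $u_k$, the regret is then the expectation of
$$
\sum_{k<N}\big(w_k'Mw_k+\tr\Sigma_k\big),\qquad\Sigma_{k+1}^{-1}=\Sigma_k^{-1}+w_kw_k'.
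$$
This expression depends only on the vectors $w_k$. Hence $\cR_N^*$ is its infimum over deterministic sequences, and we may take $w_{N-1}=0$.

Fix $\Sigma=\Sigma_{N-1}$, and let $\delta_1\ge\dots\ge\delta_h$ be the eigenvalues of $\Delta=\Sigma_0-\Sigma$. The input terms sum to $\tr\big(M(\Sigma^{-1}-\Sigma_0^{-1})\big)$. For $k<N$, the matrix $\Sigma_k-\Sigma\succeq0$ differs from $\Delta$ by a matrix of rank at most $k$, so
$$
\tr\Sigma_k\ge\tr\Sigma+\sum_{j>k}\delta_j.
$$
For any $\Sigma$ with $0\prec\Sigma\preceq\Sigma_0$, equality can be attained for all $k$. Indeed, subtract the eigencomponents of $\Delta$ from $\Sigma_0$ one at a time, in decreasing order. Each subtraction increases the inverse by a matrix of the form $w_kw_k'$.

Let $\mathcal X$ be the set of symmetric matrices with eigenvalues $1,\dots,h$. By the trace inequality for symmetric matrices,
$$
\sum_{k<N}\sum_{j>k}\delta_j=\sum_jj\delta_j=\min_{X\in\mathcal X}\tr(X\Delta).
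$$
Therefore
$$
\cR_N^*+\tr(M\Sigma_0^{-1})=\min_{X\in\mathcal X}\ \inf_{0\prec\Sigma\preceq\Sigma_0}\Big[\tr(X\Sigma_0)+\tr(M\Sigma^{-1})+\tr\big((NI-X)\Sigma\big)\Big].
$$
Without the upper bound on $\Sigma$, the inner convex problem is solved by the positive definite solution of $\Sigma(NI-X)\Sigma=M$. Since $NI-X\succeq I$, this solution satisfies $\Sigma^2\preceq M\preceq I$, so $\Sigma\preceq I\preceq\Sigma_0$. The upper bound is thus inactive. With $\|\cdot\|_*$ denoting the sum of the singular values, we obtain
\begin{equation}
\label{eq:closed}
\cR_N^*+\tr(M\Sigma_0^{-1})=\min_{X\in\mathcal X}\Big[\tr(X\Sigma_0)+2\big\|(NI-X)^{1/2}M^{1/2}\big\|_*\Big].
\end{equation}

\subsection{Encoding the Graph}

We use the following fact. A symmetric, diagonally dominant integer matrix $A$ with nonnegative diagonal equals $UU'$ for a matrix $U$ with entries in $\{0,\pm1\}$, at most $\tr A$ columns, and at most two nonzero entries per column. To see this, use $|A_{st}|$ columns supported on each pair $\{s,t\}$, and complete the diagonal with unit vectors.

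Let $A$ be the symmetric $2v$ by $2v$ matrix with diagonal entries $v$, with $A_{2i-1,2j}=A_{2j,2i-1}=1$ for each edge $\{i,j\}$, $i<j$, and with zeros elsewhere. Write $A=U_1U_1'$ as above. Each row of $U_1$ has $v$ nonzero entries, so the absolute row sums of $U_1'U_1$ are at most $2v$. Hence $2vI-U_1'U_1$ is diagonally dominant, and by the same fact it equals $U_2'U_2$ for an integer matrix $U_2$ with at most $4v^3$ rows. Let $U$ be $U_1$ stacked on $U_2$, and let $h\le2v+4v^3$ be its number of rows. Since $U'U=2vI$, the matrix
$$
\Pi=UU'/(2v)
$$
is a rational orthogonal projection. Its leading $2v$ by $2v$ block is $A/(2v)$.

Partition the indices $1,\dots,h$ into the pairs $\{2i-1,2i\}$, $i\le v$, and singletons. Let $X_0$ be the diagonal matrix whose entries equal $2i-\frac12$ on the $i$th pair and $s$ on each singleton $\{s\}$. Let $\mathcal X_0\subset\mathcal X$ consist of the matrices
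$$
X=X_0+\tfrac12\diag(\Phi_1,\dots,\Phi_v,0),\qquad
\Phi_i=\begin{bmatrix}\cos\phi_i&\sin\phi_i\\\sin\phi_i&-\cos\phi_i\end{bmatrix}.
$$
Define $\chi(X)=\|\Pi(X-X_0)\Pi\|_F^2$. For $X\in\mathcal X_0$, with $A^{ij}$ denoting the $2$ by $2$ blocks of $A$,
$$
\chi(X)=\frac1{16v^2}\sum_{i,j}\tr\big(\Phi_iA^{ij}\Phi_jA^{ji}\big)=\frac v8-\frac1{8v^2}\sum_{\{i,j\}\in\mathcal E}\cos\phi_i\cos\phi_j.
$$
This is affine in each $\cos\phi_i$, so its maximum is attained with all cosines equal to $\pm1$. Thus
\begin{equation}
\label{eq:cut}
\chi^*:=\max_{X\in\mathcal X_0}\chi(X)=\frac v8+\frac{2\operatorname{cut}^*-|\mathcal E|}{8v^2}.
\end{equation}

\subsection{Completion of the Reduction}

For an integer $T\ge2h$, set $G=\Pi X_0\Pi$ and
$$
N=T^2,\qquad M=\Pi+T^{-12}(I-\Pi),\qquad\Sigma_0=(h+1)I-X_0+\frac{\Pi}{T}+\frac{G}{2T^3}.
$$
These satisfy $0\prec M\preceq I\preceq\Sigma_0$. Replacing $M^{1/2}$ by $\Pi$ changes the norm in Eq.~\eqref{eq:closed} by at most $hT^{-5}$. The nonzero singular values of $(NI-X)^{1/2}\Pi$ are $\sqrt{T^2-x}$, where $x\in[1,h]$ runs over the eigenvalues of $\Pi X\Pi$ on the range of $\Pi$. We have
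$$
2\sqrt{T^2-x}=2T-\frac xT-\frac{x^2}{4T^3}+O(h^3T^{-5}).
$$
The second term in the bracket of Eq.~\eqref{eq:closed} therefore equals
$$
2T\tr\Pi-\frac{\tr(\Pi X)}{T}-\frac{\|\Pi X\Pi\|_F^2}{4T^3}+O(h^4T^{-5}).
$$
Note that $\tr X=\tr X_0$ and $2\tr(GX)-\|\Pi X\Pi\|_F^2=\|G\|_F^2-\chi(X)$. With $\gamma(X)=\tr(X_0^2)-\tr(X_0X)$, Eq.~\eqref{eq:closed} becomes
\begin{equation}
\label{eq:penalty}
4T^3\cR_N^*=c_0+\min_{X\in\mathcal X}\big[4T^3\gamma(X)-\chi(X)\big]+O(h^4T^{-2}),
\end{equation}
where
$$
c_0=4T^3\big[2T\tr\Pi+(h+1)\tr X_0-\tr(X_0^2)-\tr(M\Sigma_0^{-1})\big]+\|G\|_F^2
$$
is a rational number that can be computed in polynomial time.

It remains to show that the penalty $\gamma$ keeps $X$ near $\mathcal X_0$. Write $X=\Omega\diag(1,\dots,h)\Omega'$ with $\Omega$ orthogonal. Then $\tr(X_0X)=\sum_{s,t}(X_0)_{ss}\,t\,\Omega_{st}^2$. By Birkhoff's theorem, the doubly stochastic matrix $(\Omega_{st}^2)$ is a convex combination of permutation matrices. By the rearrangement inequality, a permutation gives the value $\tr(X_0^2)$ if it maps each block of the partition to itself, and a strictly smaller value otherwise. All these values are multiples of $\frac12$. Hence $\gamma=\gamma(X)\ge0$, and the permutations of the second kind have total weight at most $2\gamma$. The entries of $\Omega$ outside the diagonal blocks thus have Frobenius norm at most $\sqrt{2h\gamma}$.

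Let $\hat\Omega$ be a block diagonal orthogonal polar factor of the block diagonal part of $\Omega$. It is a nearest orthogonal matrix to that part, so $\|\Omega-\hat\Omega\|_F\le2\sqrt{2h\gamma}$. The matrix $\hat X=\hat\Omega\diag(1,\dots,h)\hat\Omega'$ belongs to $\mathcal X_0$, and $\|X-\hat X\|_F\le4h\sqrt{2h\gamma}$. Since $\|X-X_0\|_F\le h^{3/2}$ on $\mathcal X$, we get $\chi(X)\le\chi^*+O(h^3\sqrt\gamma)$. Minimizing over $\gamma\ge0$ gives
$$
4T^3\gamma(X)-\chi(X)\ge-\chi^*-O(h^6T^{-3}),\qquad\forall X\in\mathcal X.
$$
On the other hand, $\gamma=0$ on $\mathcal X_0$. Eq.~\eqref{eq:penalty} now yields
$$
4T^3\cR_N^*=c_0-\chi^*+O(h^6T^{-2}).
$$

Take $T$ to be a sufficiently large constant multiple of $h^3v$, so that the error is below $1/(32v^2)$. By Eq.~\eqref{eq:cut}, distinct values of $\operatorname{cut}^*$ give values of $\chi^*$ that differ by at least $1/(4v^2)$. An estimate of $\cR_N^*$ with absolute error at most $1/(128v^2T^3)$ therefore determines $\operatorname{cut}^*$. Finally, $\cR_N^*\le N\tr\Sigma_0$, and both $N$ and $\tr\Sigma_0$ are bounded by polynomials in $v$. A relative error $\epsilon$ with $1/\epsilon$ polynomial in $v$ thus suffices, which proves the proposition. \qed

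\section{Proof of Prop.~\ref{prop:hard2}}
\label{app:hard2}

We use the following result of Bellare, Goldwasser, Lund, and Russell~\cite{BGLR93}, in the form given in~\cite{ABSS97}. For every constant $\rho>1$, given $h$ subsets of a finite ground set and an integer $1\le\kappa\le h$, it is NP-hard to distinguish between these two cases:
\begin{itemize}
\item[(i)] some $\kappa$ of the subsets partition the ground set;
\item[(ii)] every cover of the ground set uses at least $\rho\kappa$ of the subsets.
\end{itemize}

Take $\rho$ to be an integer. Let $a_1,\dots,a_h$ be the indicator vectors of the subsets, and let $\mathbf 1$ be that of the ground set. The parameter $\theta$ consists of a scalar $\zeta$, a vector $\eta$ indexed by the ground set, and the off-diagonal entries of a matrix $\Theta$ with rows and columns indexed by $0,\dots,h$. All these variables are independent with zero mean. The variance of $\zeta$ is $1$, and all other variances are $4h^2$. The diagonal of $\Theta$ is
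$$
\Theta_{00}=\zeta-\mathbf 1'\eta,\qquad\Theta_{jj}=a_j'\eta,\quad j=1,\dots,h.
$$
The input is $u=(u^0,w)\in\Re\times\Re^{h+1}$, and the output is $y=\Theta w+e$. Let $z=(\zeta,0)$, $R=I$, $N=\rho\kappa$, and $\alpha=1-1/(2N)$, and let the noise covariance be $I/N$.

In case~(i), always set $u^0$ to the posterior mean of $\zeta$. During the first $\kappa+1$ stages, let $w$ run through the unit vectors indexed by $0$ and by the members of the partition. Afterward, set $w=0$. Each of the first $\kappa+1$ stages has expected regret at most $2$. The corresponding diagonal entries of $\Theta$ sum to $\zeta$, so each later stage has expected regret at most $(\kappa+1)/N$. Consequently, both $\cR_N^*$ and $J^*$ are at most $4(\kappa+1)\le8\kappa$.

In case~(ii), we claim that the posterior variance of $\zeta$ is at least $1/4$ at every stage $k<N$, under every policy. The posterior covariance depends only on the realized inputs, so we may treat $w_0,\dots,w_{k-1}$ as fixed. Removing the noise can only decrease the variance. Without noise, the posterior mean of $\zeta$ is a linear function of $\Theta w_0,\dots,\Theta w_{k-1}$. It thus has the form $\tr(W'\Theta)$ for a matrix $W$ of rank at most $k$, and its mean square error is
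$$
(1-W_{00})^2+4h^2\Big\|W_{00}\mathbf 1-\sum_{j=1}^hW_{jj}a_j\Big\|^2+4h^2\sum_{i\ne j}W_{ij}^2.
$$

Suppose that this error is less than $1/4$. Then $W_{00}>1/2$, and every component of $\sum_jW_{jj}a_j$ exceeds $1/2-1/(4h)\ge1/4$. The subsets with $W_{jj}>1/(4h)$ therefore form a cover, so there are at least $N$ of them. The off-diagonal part of $W$ has Frobenius norm less than $1/(4h)$. Hence the principal submatrix of $W$ indexed by this cover is nonsingular, and $k\ge N$. This proves the claim.

Since $\alpha^k\ge1/2$ for $k<N$, both $\cR_N^*$ and $J^*$ are at least $\rho\kappa/8$ in case~(ii). The optimal regrets in the two cases differ by a factor of at least $\rho/64$. Choosing $\rho>64c^2$ completes the proof. \qed

\begin{thebibliography}{CEFRW21}

\bibitem[ABSS97]{ABSS97}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{Journal of Computer and System Sciences} 54 (1997), 317--331.

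\bibitem[AK98]{AK98}
E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science} 209 (1998), 237--260.

\bibitem[BGLR93]{BGLR93}
M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell. Efficient probabilistically checkable proofs and applications to approximation. \emph{ACM Symposium on Theory of Computing}, 1993, 294--304.

\bibitem[CEFRW21]{CEFRW21}
J.~Carruth, M.~F. Eggl, C.~Fefferman, C.~W. Rowley, and M.~Weber. Controlling unknown linear dynamics with bounded multiplicative regret. arXiv:2109.06350, 2021.

\bibitem[Cha84]{Cha84}
K.~Chaloner. Optimal Bayesian experimental design for linear models. \emph{Annals of Statistics} 12 (1984), 283--300.

\bibitem[Elf52]{Elf52}
G.~Elfving. Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics} 23 (1952), 255--262.

\bibitem[FBV15]{FBV15}
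M.~Forgione, X.~Bombois, and P.~M.~J. Van den Hof. Data-driven model improvement for model-based control. \emph{Automatica} 52 (2015), 118--124.

\bibitem[Fel60]{Fel60}
A.~A. Feldbaum. Dual control theory I--IV. \emph{Automation and Remote Control} 21--22 (1960--1961).

\bibitem[GJS76]{GJS76}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science} 1 (1976), 237--267.

\bibitem[GM14]{GM14}
S.~Guha and K.~Munagala. Stochastic regret minimization via Thompson sampling. \emph{Conference on Learning Theory}, 2014.

\bibitem[Gra26]{Gra26}
I.~Gradina. Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps. arXiv:2612.11287, 2026.

\bibitem[Hja09]{Hja09}
H.~Hjalmarsson. System identification of complex and structured systems. \emph{European Journal of Control} 15 (2009), 275--310.

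\bibitem[KN89]{KN89}
N.~M. Kiefer and Y.~Nyarko. Optimal control of an unknown linear process with learning. \emph{International Economic Review} 30 (1989), 571--586.

\bibitem[LB99]{LB99}
M.~S. Lobo and S.~Boyd. Policies for simultaneous estimation and optimization. \emph{American Control Conference}, 1999, 958--964.

\bibitem[May+26]{MZ26}
L.~Maynard-Zhang, S.~Choi, Y.~Sattar, Y.~Jedra, S.~Dean, and M.~Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.

\bibitem[Pre72]{Pre72}
E.~C. Prescott. The multi-period control problem under uncertainty. \emph{Econometrica} 40 (1972), 1043--1058.

\bibitem[PT87]{PT87}
C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research} 12 (1987), 441--450.

\bibitem[SF20]{SF20}
M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. \emph{International Conference on Machine Learning}, 2020.

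\bibitem[SV26]{SV26}
M.~Sellke and G.~Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

\bibitem[WJH26]{WJH26}
Y.~Wang, Y.~Ju, and H.~Hjalmarsson. Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034, 2026.

\bibitem[WLH26]{WLH26}
Y.~Wang, Y.~Li, and H.~Hjalmarsson. Dynamic programming for a linear-Gaussian dual control problem. arXiv:2610.18630, 2026.

\bibitem[WPCH24]{WPCH24}
Y.~Wang, M.~Pasquini, K.~Colin, and H.~Hjalmarsson. Regret minimization in scalar, static, non-linear optimization problems. arXiv:2403.15344, 2024.

\bibitem[ZDV26]{ZDV26}
Y.~Zhu, J.~C. Duchi, and B.~Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

\end{thebibliography}

\end{document}
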